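# ROBUST ESTIMATION OF MOMENT CONDITION MODELS WHEN PERTURBATIONS DEPEND ON THE PAST

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper finds the local asymptotic minimax risk, over all estimators, for a scalar parameter of a smooth moment condition model with stationary β-mixing data, when the conditional law of each observation may be perturbed in response to the entire past. The expected squared Hellinger size of the perturbation at date $t$ is at most $r(t/n)^2/n$ for a known profile $r$. The perturbed process need not be stationary or mixing, but it must avoid histories that the unperturbed dynamics fail to forget. Under squared error with a truncation level tending to infinity, the minimax risk is the efficiency bound divided by $I(1)$, where $I'=(1-2r\sqrt I)_+^2$ and $I(0)=0$. A winsorized average of efficient subsample estimates, with explicit time weights, approaches this value as the number of subsamples grows. For every constant $r>0$ the value exceeds the classical one, $(1+4r^2)$ times the efficiency bound, and no efficient estimator is minimax.

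Keywords: Feedback, Hellinger Distance, Local Asymptotic Minimax, Robustness, Weak Dependence.

## 1. Introduction

Dynamic economic models are often estimated from moment restrictions that the data satisfy only approximately. For IID observations the theory of this situation is reassuring. Let $B^*$ be the efficiency bound. If the law of an observation is within Hellinger distance $r/\sqrt n$ of the model, the minimax asymptotic mean squared error (MSE) is $(1+4r^2)B^*$. It is attained by an estimator that is efficient when the model holds. See Beran (1977, 1980) and Rieder (1994) for parametric models, and Kitamura, Otsu, and Evdokimov (2013) for regular estimators in moment condition models. This paper solves the corresponding problem for time series when the perturbation can respond to past data. Both conclusions change.

Let $X_t$ take values in a Borel set $\mathcal X\subset\mathbb R^d$. The model consists of the stationary laws that satisfy a moment restriction for some parameter value. In particular, the reference law $P_0$ satisfies

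$$E_{P_0}[g(X_t,\theta_0)]=0,\qquad \theta_0\in\Theta\subset\mathbb R^p, \tag{1.1}$$

where $g$ takes values in $\mathbb R^m$. The object of interest is a scalar $\tau(\theta_0)$. The sample $X_1,\dots,X_n$ is drawn from a perturbed law $Q$.

Our starting point is Evdokimov, Kitamura, and Otsu (2009), hereafter EKO. They identify two obstacles to a theory for dependent data: defining the neighborhoods and finding least favorable distributions. Their neighborhoods bound the Hellinger distance between the laws of blocks of observations and require $Q$ to be mixing. They arrive at the constant $(1+4r^2)B^*$ for asymptotically linear estimators, and propose the blockwise minimum Hellinger distance estimator (MHDE), which is efficient.

Much rests on the mixing requirement. Unless it is imposed uniformly in $Q$, every efficient estimator has infinite worst-case risk over these neighborhoods, already when $P_0$ is IID (Proposition 3.5). A uniform mixing bound, however, excludes a natural source of perturbations of order $n^{-1/2}$: somebody else's estimation error. Seasonal factors are estimated from past data, and so are the beliefs of agents who learn. A simple example, in the spirit of Bray and Savin (1986), is

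$$X_t=\theta_0+\gamma(\bar X_{t-1}-\theta_0)+\varepsilon_t,\qquad 0<\gamma<1/2, \tag{1.2}$$

where $\bar X_{t-1}$ is the historical mean and $\varepsilon_t$ is Gaussian white noise. The conditional mean is displaced by $O_p(t^{-1/2})$, and averages over early and late parts of the sample remain correlated however large the sample is.

We therefore measure a perturbation by the mean square Hellinger distance between conditional laws given the whole past. We assume that $P_0$ is β-mixing and that the radius is known. We also require that $Q$ avoid histories which the unperturbed dynamics need order $n$ periods to forget. The loss is truncated squared error, as in EKO. There are three results.

1. The minimax risk over all estimators is $B^*/I(1)$, where $I$ solves a scalar differential equation. A time-weighted combination of efficient subsample estimates approaches it as the number of subsamples grows (Theorem 3.2).
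2. Outside one explicit family of radius profiles, no efficient estimator is minimax (Theorem 3.3). That family contains no positive constant profile.
3. If only the total size of the perturbation over the sample is bounded, equal weights are optimal again, with a different constant (Theorem 3.4).

Earlier robustness theory for time series includes Künsch (1984), Martin and Yohai (1986) and Andrews (1988). Armstrong and Kolesár (2021) and Bonhomme and Weidner (2022) optimize against local misspecification that enters the limit experiment as a nonrandom shift. Here the shift is random and correlated with the sampling error. Averages of conditional distances were used for regression by Bickel (1984) and Rieder (1994, Chapter 7). Perturbations that feed back on the past are central to Hansen and Sargent (2008) and to the robust filter of Levy and Nikoukhah (2013), both of which use relative entropy.

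Two ingredients of our Gaussian limit problem have precedents in engineering. Its least favorable perturbation cancels part of the signal, as the jammer in Başar (1983) does. A single step of its optimal recursion is a scalar split covariance intersection update (Julier and Uhlmann, 2001). To our knowledge the minimax theorem, its explicit value, and the conflict with efficiency are new.

## 2. The Estimator

The Hellinger distance is normalized as in EKO: $H(P,Q)^2=\int(dP^{1/2}-dQ^{1/2})^2$. Time is rescaled as $u=t/n$.

**Definition 2.1.** A *radius profile* is a continuous function $r:(0,1]\to[0,\infty)$ with $\sup_u u\,r(u)^2<\infty$. A *weight function* is a bounded continuous function $w:(0,1]\to[0,\infty)$ with integral one.

Given a radius profile and a weight function, define $I$ and $v$ by

$$I'=\lambda^2,\qquad \lambda=(1-2r\sqrt I)_+,\qquad I(0)=0, \tag{2.1}$$

$$v'=4rw\sqrt v+w^2,\qquad v(0)=0. \tag{2.2}$$

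Both equations have unique solutions (Lemma 5.1). Write $R(w)=v(1)$, so that $R(1)$ corresponds to equal weights. The optimal weights will be

$$w^*(u)=\frac{\lambda(u)}{I(u)}\exp\left\{-\int_u^1\frac{\lambda(s)}{I(s)}\,ds\right\}. \tag{2.3}$$

An informal argument explains these formulas. Measure the parameter in units of $\sqrt{B^*/n}$. An unperturbed stretch of length $du$ carries information $du$, and a perturbation can displace the parameter generating it by $2r$ in root mean square. If the information accumulated so far is $I$, the current estimate has standard error $I^{-1/2}$. The perturbation can therefore pull the parameter a fraction $\min\{1,2r\sqrt I\}$ of the way toward that estimate. New data then respond to the true parameter with slope $\lambda$ and add information $\lambda^2du$. The best reply is to revise the estimate with gain $\lambda/I$, which yields the weights (2.3).

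To implement this, let $T$ be an efficient estimator of $\tau(\theta_0)$, such as the blockwise MHDE or two-step GMM. Take a large integer $N$ and put $J_j=((j-1)/N,j/N]$. *Segment* $j$ consists of the dates $t$ with $t/n\in J_j$. Let $T_j$ be the value of $T$ on the last $L=\lfloor n(N-1)/N^2\rfloor$ observations of segment $j$. Let $\tilde T$ be the lower median of $T_2,\dots,T_N$, and write $[x]_c=\max\{-c,\min\{x,c\}\}$. The estimator is

$$\hat\tau_{N,w}=\tilde T+\sum_{j=2}^N W_j\,[T_j-\tilde T]_{(\log N)/\sqrt L},\qquad W_j=\frac{\int_{J_j}w}{\int_{1/N}^1w}. \tag{2.4}$$

We set $W_1=0$. Robust merging of subsample estimates is a familiar device; see Minsker (2019). Note that $w^*$ depends only on the radius profile, and not on $g$ or $P_0$.

## 3. Main Results

We regard a law $P$ of the sample as given by kernels $p_t(\cdot\mid x_1,\dots,x_{t-1})$ defined at every history. For a second law $Q$ with kernels $q_t$, put $H_t=H(q_t,p_t)$. This is a function of the history.

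Start the kernels of $P$ from a history $(x_1,\dots,x_s)$. Let $\beta_P(s,k)$ be the total variation distance between the resulting law of $(X_t: s+k\le t\le n)$ and its marginal law under $P$. This too is a function of the history.

**Definition 3.1.** For a sequence $\mathbf P=(P_n)$ of laws on $\mathcal X^n$, let $\mathcal C(\mathbf P,r)$ be the set of sequences $\mathbf Q=(Q_n)$ such that

(i) $E_{Q_n}[H_t^2]\le r(t/n)^2/n$ for all $t\le n$;

(ii) $\max_{s\le n}E_{Q_n}[\beta_{P_n}(s,\delta n)]\to0$ for every $\delta>0$.

We make three comments.

(1) For IID laws and constant $r$, condition (i) defines the usual Hellinger ball. No block length enters the definition.

(2) Condition (ii) concerns the memory of the unperturbed dynamics. It does not require $Q_n$ to be mixing. It is vacuous when $P_n$ is IID or is a fixed uniformly ergodic Markov chain. For a stationary Gaussian AR(1) it holds whenever $\max_sE_{Q_n}\log(1+|X_s|)=o(n)$.

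(3) $Q_n$ may have a singular part, and $g$ need not have any moments under $Q_n$.

Let $G=E_{P_0}[\partial g(X_t,\theta_0)/\partial\theta']$, and let $\Omega$ be the long-run variance of $g(X_t,\theta_0)$.

**Assumption 3.1.** *In addition to (1.1):*

- **(i)** *$P_0$ is strictly stationary and β-mixing, and for some $\eta>2$, $\sum_k\beta(k)^{1-2/\eta}<\infty$ and $E_{P_0}|g(X_t,\theta_0)|^\eta<\infty$;*
- **(ii)** *on an open set $\mathcal U\subset\Theta$ containing $\theta_0$, each $g(x,\cdot)$ is continuously differentiable, and $E_{P_0}\sup_{\theta\in\mathcal U}|\partial g(X_t,\theta)/\partial\theta'|<\infty$;*
- **(iii)** *$G$ has rank $p$, $\Omega$ is nonsingular, and $\tau$ is differentiable at $\theta_0$ with gradient $\dot\tau\ne0$.*

Define

$$\Sigma=G'\Omega^{-1}G,\qquad B^*=\sigma^2=\dot\tau'\Sigma^{-1}\dot\tau,\qquad \nu=\Sigma^{-1}\dot\tau/\sigma,$$

$$\ell_t=-\nu'G'\Omega^{-1}g(X_t,\theta_0),\qquad \Delta_n=n^{-1/2}\sum_{t=1}^n\ell_t .$$

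The long-run variance of $\ell_t$ is one.

**Assumption 3.2.** *The estimator $T$ is efficient, that is,*

$$\sqrt n\,\big(T(X_1,\dots,X_n)-\tau(\theta_0)\big)=\sigma\Delta_n+o_{P_0}(1). \tag{3.1}$$

Nothing is assumed about $T$ under perturbed laws.

A bound for all estimators must let the true parameter vary. By Lemma 6.5, for each $\xi\in\mathbb R$ the model contains a sequence $\mathbf P_\xi=(P_{n,\xi})$, with parameter values $\theta_{n,\xi}$, whose sample laws satisfy

$$\frac{dP_{n,\xi}}{dP_0}=e^{\xi\Delta_n-\xi^2/2}+o_{P_0}(1),\qquad \sqrt n\,\big(\tau(\theta_{n,\xi})-\tau(\theta_0)\big)\to\sigma\xi. \tag{3.2}$$

The density is that of the absolutely continuous part. Fix any such family, with $P_{n,0}=P_0$ and $\theta_{n,0}=\theta_0$.

More generally, call a sequence $\mathbf P$ with parameter values $\theta_n$ *regular* if $\sqrt L\,(T_j-\tau(\theta_n))\to_d\mathcal N(0,B^*)$ under $P_n$ for each $N\ge2$ and each $j$. Every $\mathbf P_\xi$ is regular (Lemma 6.2). For a truncation level $b>0$, the worst-case risk of an estimator $\hat\tau$ is

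$$\mathcal R_b(\hat\tau,\mathbf P)=\sup_{\mathbf Q\in\mathcal C(\mathbf P,r)}\ \limsup_{n\to\infty}\ E_{Q_n}\big[b\wedge n(\hat\tau-\tau(\theta_n))^2\big].$$

Throughout, $\zeta$ is a standard normal variable.

**Theorem 3.2.** *Let Assumptions 3.1 and 3.2 hold, let $r$ be a radius profile, and let $b>0$.*

**(i)** *Every estimator $\hat\tau$ satisfies*
$$\sup_\xi\mathcal R_b(\hat\tau,\mathbf P_\xi)\ge E\big[b\wedge B^*\zeta^2/I(1)\big].$$

**(ii)** *For every weight function $w$,*
$$\limsup_{N\to\infty}\ \sup_{\mathbf P\ \mathrm{regular}}\mathcal R_b(\hat\tau_{N,w},\mathbf P)\le B^*R(w).$$
*The function $w^*$ is a weight function, and $R(w^*)=1/I(1)$.*

*Consequently,*
$$\lim_{b\to\infty}\ \inf_{\hat\tau}\ \sup_\xi\ \mathcal R_b(\hat\tau,\mathbf P_\xi)=\frac{B^*}{I(1)}.$$

**Theorem 3.3.** *Under the same assumptions, every estimator satisfying (3.1) has*
$$\mathcal R_b(T,\mathbf P_0)\ge E\big[b\wedge B^*R(1)\zeta^2\big].$$
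*Moreover $R(1)\ge1/I(1)$, with equality if and only if*

$$4r(u)^2=\frac{a^2u}{1+au}\quad\text{for some }a\ge0\text{ and all }u. \tag{3.3}$$

*For any other profile and every sufficiently large $b$, the estimator $\hat\tau_{N,w^*}$ with $N$ large therefore has strictly smaller worst-case risk than every efficient estimator.*

**Theorem 3.4.** *Let Assumptions 3.1 and 3.2 hold. Replace Definition 3.1 (i) by $\sum_{t\le n}E_{Q_n}[H_t^2]\le r^2$ for a constant $r>0$, and let $a>0$ solve $a-\log(1+a)=4r^2$. Then Theorem 3.2 (i) holds with $1+a$ in place of $1/I(1)$, and the bound in Theorem 3.2 (ii) holds for $w=1$ with $1+a$ in place of $R(w)$. The minimax risk is thus $(1+a)B^*$.*

The last result shows why we condition on the whole past.

**Proposition 3.5.** *Let Assumptions 3.1 and 3.2 hold with $P_0$ IID. Let $M/n\to0$, $r>0$ and $A>0$. For all large $n$ there is an $n$-dependent law $Q_n$, with bounded density relative to $P_0$, under which every block of $M$ consecutive observations is within Hellinger distance $r\sqrt{M/n}$ of its law under $P_0$, and yet*
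$$\sqrt n\,(T-\tau(\theta_0))/\sigma\to_d\tfrac12\mathcal N(A,1)+\tfrac12\mathcal N(-A,1).$$

**Discussion:**

(1) The laws in Proposition 3.5 belong to the neighborhoods of EKO if each $Q$ may have its own mixing coefficients. Their Theorem 3.2 (ii) therefore needs the mixing bound to be uniform. Our results do not contradict that reading, which excludes persistent feedback.

(2) The lower bounds use only contiguous, absolutely continuous perturbations. The suboptimality of efficient estimators has nothing to do with outliers, and trimming cannot remove it.

(3) The moment restrictions enter the proofs only through Lemma 6.5. The theorems hold in any model that satisfies (3.1), (3.2) and the mixing condition, with $\ell_t$ a function of $X_t$ having mean zero, unit long-run variance and $\eta$ moments. This includes IID parametric models.

(4) The bound is approached by letting $n\to\infty$ and then $N\to\infty$, at a fixed truncation level. We do not provide a rule for choosing $N$ in a given sample. Nor do we solve the variant in which Definition 3.1 (i) must hold at every history rather than on average.

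The proof has two parts. For the lower bound we realize Gaussian feedback schemes as perturbations of the dependent process. The perturbed laws form a new locally asymptotically normal family, with information close to $I(1)$. For the upper bound, an inequality with a sharp leading constant controls the conditional bias of each segment, and an $L^2$ recursion leads to (2.2).

## 4. Examples

**4.1. Constant radius.** Let $r>0$ be constant, and let $z(u)\ge1$ solve $z-1-\log z=2r^2u$. Write $z_1=z(1)$. Differentiation shows that $I=(1-1/z)^2/(4r^2)$ solves (2.1), with $\lambda=1/z$. Hence

$$\frac1{I(1)}=\frac{4r^2z_1^2}{(z_1-1)^2},\qquad w^*(u)=\frac{4r^2z(u)}{(z_1-1)^2}.$$

Later observations receive more weight, even though the radius is the same at all dates. For equal weights, (2.2) gives $R(1)=x^2/(16r^2)$, where $x>0$ solves $x-\log(1+x)=8r^2$.

The minimax value always exceeds the classical one. Indeed (2.2) implies $\sqrt{v(u)}\ge2r\int_0^uw$. Substituting this back gives $R(w^*)\ge4r^2+\int (w^*)^2>4r^2+1$.

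As $r\to0$ we have $1/I(1)=1+8r/3+O(r^2)$, so feedback makes the cost of a small perturbation linear in its radius rather than quadratic. As $r\to\infty$,

$$1/I(1)=4r^2+4+o(1),\qquad R(1)=4r^2+\log(8r^2)+o(1),\qquad w^*(u)\to2u.$$

**4.2. Declining radius.** The profile $u\mapsto r/\sqrt u$ gives the restriction $E[H_t^2]\le r^2/t$. It does not involve the sample size, and it is the order of magnitude produced by (1.2). Here $I(u)=u/(1+2r)^2$, and

$$\frac1{I(1)}=(1+2r)^2,\qquad w^*(u)=(1+2r)u^{2r},\qquad R(1)=\big(2r+\sqrt{1+4r^2}\big)^2 .$$

The ratio of $R(1)$ to the minimax value tends to four as $r\to\infty$. In this example the gain reflects the unequal radii as well as feedback.

| $r$ | $1+4r^2$ | Constant: $1/I(1)$ | Constant: $R(1)$ | Total: $1+a$ | Declining: $1/I(1)$ | Declining: $R(1)$ |
|---|---|---|---|---|---|---|
| 0.25 | 1.25 | 1.83 | 1.84 | 1.88 | 2.25 | 2.62 |
| 0.5 | 2 | 3.02 | 3.07 | 3.15 | 4 | 5.83 |
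| 1 | 5 | 6.61 | 6.81 | 6.94 | 9 | 17.94 |
| 2 | 17 | 19.21 | 19.80 | 20.00 | 25 | 65.98 |

TABLE 1. Worst-case MSE in units of $B^*$, evaluated from the formulas.

At the constant radii in Table 1, feedback raises the minimax risk by up to about one half. The additional loss from equal weights is at most about three percent. With a declining radius that loss is substantial.

## 5. Appendix

**Notation.** We write $\kappa=2r$. The letter $C$ denotes constants, and $\|\cdot\|$ is the $L^2$ norm. For a function $F$ of $x_1,\dots,x_t$, the expression $p_tF$ is its integral over $x_t$ with respect to $p_t$. A sum over segment $j$ is written $\sum_{(j)}$. Put $Z_j=n^{-1/2}\sum_{(j)}\ell_t$, $Z=(Z_1,\dots,Z_N)$ and $k_n=\lceil n^{1/4}\rceil$.

Besides Le Cam's lemmas on contiguity, we use three published results.

- *The CLT* (Herrndorf, 1984). Under Assumption 3.1 (i), the normalized partial sums of $g(X_t,\theta_0)$ converge to Brownian motion with variance $\Omega$.
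- *The inequality of Davydov* (1968). If $U$ and $V$ are functions of a past and a future that are $k$ dates apart, then $|\mathrm{Cov}(U,V)|\le C\beta(k)^{1-2/\eta}\|U\|_\eta\|V\|_\eta$.
- *The Hájek–Le Cam theorem* (van der Vaart and Wellner, 1996, Theorem 3.11.5). Suppose that under $Q_{n,0}$, $\log(dQ_{n,\xi}/dQ_{n,0})=\xi S_n-\xi^2\mathcal I/2+o_p(1)$ for each $\xi$, with $S_n\to_d\mathcal N(0,\mathcal I)$ and $\mathcal I>0$. Suppose also that $\sqrt n(\tau_{n,\xi}-\tau_{n,0})\to\sigma\xi$. Then every estimator satisfies
$$\sup_{\Xi\ \mathrm{finite}}\liminf_n\max_{\xi\in\Xi}E_{Q_{n,\xi}}[b\wedge n(\hat\tau-\tau_{n,\xi})^2]\ge E[b\wedge\sigma^2\zeta^2/\mathcal I].$$

By (3.2), $P_{n,\xi}$ and $P_0$ are mutually contiguous, the densities are uniformly integrable, and the singular mass vanishes. Under $P_{n,\xi}$ the $Z_j$ converge to independent $\mathcal N(\xi/N,1/N)$ variables.

### 5.1. Discretization

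**Lemma 5.1.** *Equations (2.1) and (2.2) have unique nonnegative absolutely continuous solutions. Let $\kappa_j,W_j\ge0$ be arrays indexed by $N$. Suppose that the step functions equal to $\kappa_j$ and $NW_j$ on $J_j$ converge pointwise to $\kappa$ and $w$, and are bounded by $C/\sqrt u$ and $C$. Define $I_0=y_0=0$ and, with $y_j\ge0$,*

$$I_j=I_{j-1}+N^{-1}\big(1-\kappa_j\sqrt{I_{j-1}}\big)_+^2,\qquad y_j^2=(y_{j-1}+W_j\kappa_j)^2+NW_j^2. \tag{5.1}$$

*Then $I_N\to I(1)$ and $y_N^2\to R(w)$.*

**Proof.** By induction, $y_j\le\sum_{i\le j}W_i\kappa_i+(\sum_{i\le j}NW_i^2)^{1/2}\le C$. The polygon through the points $(j/N,y_j^2)$ has slope

$$2y_{j-1}NW_j\kappa_j+(NW_j)^2+NW_j^2\kappa_j^2$$

on $J_j$. The last term is at most $C\kappa_j/\sqrt N$, so the slopes are dominated by $C/\sqrt u$. The polygon through $(j/N,I_j)$ has slopes in $[0,1]$. Both families are therefore equicontinuous. By dominated convergence their uniform limit points solve (2.2) and (2.1). This gives existence, and convergence follows from uniqueness.

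The right side of (2.1) is nonincreasing in $I$, so the squared difference of two solutions is nonincreasing and hence zero. Every solution of (2.2) vanishes as long as $\int_0^uw^2=0$ and is positive afterwards. There $y=\sqrt v$ satisfies $y'=\kappa w+w^2/(2y)$, whose right side is nonincreasing in $y$. The same argument applies. ∎

**Lemma 5.2.** *(i) $w^*$ is a weight function and $R(w^*)=1/I(1)$. (ii) $R(1)\ge1/I(1)$, with equality if and only if (3.3) holds.*

**Proof of (i).** By (2.1), $I(u)>0$ for $u>0$. Let $s(u)=\exp\{-\int_u^1\lambda/I\}$, so that $w^*=s'=\lambda s/I$. Since $(\log(s/I))'=(\lambda-\lambda^2)/I\ge0$, we have $s\le I/I(1)$. Hence $w^*$ is bounded, $s(0+)=0$, and $\int w^*=1$.

The function $v=s^2/I$ tends to zero at the origin. Using $\lambda\kappa\sqrt I=\lambda(1-\lambda)$,

$$v'=\frac{s^2(2\lambda-\lambda^2)}{I^2}=2\kappa w^*\sqrt v+(w^*)^2.$$

Thus $R(w^*)=v(1)=1/I(1)$.

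**Proof of (ii).** Let $v$ solve (2.2) with $w=1$. Put $\bar I=u^2/v$ and $x=u/v>0$. Since $v\ge u$, we have $\bar I(0+)=0$. Differentiating,

$$\bar I'=2x\big(1-\kappa\sqrt{\bar I}\big)-x^2=\big(1-\kappa\sqrt{\bar I}\big)_+^2-D.$$

Here $D\ge0$ is continuous, and it vanishes exactly where $x=1-\kappa\sqrt{\bar I}$. The function $(\bar I-I)_+$ is nonincreasing, so $\bar I\le I$. This proves the inequality.

On each interval $[u_0,1]$ with $u_0>0$ we have $(I-\bar I)'\ge D-C(I-\bar I)$. Equality at $u=1$ therefore forces $D\equiv0$. Then $\bar I'=\bar I^2/u^2$, so $\bar I=u/(1+au)$, and $a\ge0$ because $\bar I\le u$. The relation $\kappa\sqrt{\bar I}=1-x$ now gives (3.3).

Conversely, under (3.3) the solutions are $I=u/(1+au)$ and $v=u(1+au)$, so that

$$R(1)=1/I(1)=1+a. \tag{5.2}$$

∎

### 5.2. Key Lemmas

**Lemma 5.3.** *Let $P$ and $Q$ be laws on a finite product space given by kernels, and let $\rho=\sum_tE_Q[H_t^2]$. If $|F|\le c$, then*

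$$(E_QF^2)^{1/2}\le(E_PF^2)^{1/2}+6c\sqrt\rho, \tag{5.3}$$

$$|E_QF-E_PF|\le2(\rho\,E_PF^2)^{1/2}+24c\rho. \tag{5.4}$$

**Proof.** Let $F_t$ be the integral of $F$ over the coordinates after $t$, taken with the kernels of $P$. Put $D_t=F_t-F_{t-1}$ and $S=\sum_tE_Q[p_tD_t^2]$. Then $p_tD_t=0$, $|D_t|\le2c$, and $E_QF-E_PF=\sum_tE_Q[q_tD_t]$. Lemma 6.1 (i) and the Cauchy–Schwarz inequality give

$$|E_QF-E_PF|\le2\sqrt{\rho S}+2c\rho.$$

Next, $p_t(F_t^2-F_{t-1}^2)=p_tD_t^2$ and $|F_t^2-F_{t-1}^2|\le\min\{2c|D_t|,c^2\}$. The same argument applied to these increments gives $S\le E_QF^2+4c\sqrt{\rho S}+c^2\rho$. Hence $\sqrt S\le(E_QF^2)^{1/2}+5c\sqrt\rho$, and

$$|E_QF-E_PF|\le2(\rho\,E_QF^2)^{1/2}+12c\rho. \tag{5.5}$$

Applying (5.5) to $F^2$ yields $E_QF^2\le E_PF^2+2c(\rho E_QF^2)^{1/2}+12c^2\rho$, which implies (5.3). Substituting (5.3) into (5.5) gives (5.4). ∎

**Lemma 5.4.** *Fix $N$ and $\xi$, and write $P_n=P_{n,\xi}$. Let $h_1=0$, and for $j\ge2$ let $h_j$ be an affine function of $(z_1,\dots,z_{j-1})$. Let $\mathbb Q$ be the law on $\mathbb R^N$ under which $z_j$, given its predecessors, is $\mathcal N((\xi+h_j)/N,1/N)$. Suppose that for each $j$ either $h_j\equiv0$ or $E_{\mathbb Q}h_j^2<\inf_{J_j}\kappa^2$. Then there is $\mathbf Q\in\mathcal C(\mathbf P_\xi,r)$ with $Q_n\ll P_n$ and*

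$$\frac{dQ_n}{dP_n}=\Lambda_h(Z)+o_{P_n}(1),\qquad \Lambda_h(z)=\exp\sum_{j=1}^N\Big\{h_j\Big(z_j-\frac\xi N\Big)-\frac{h_j^2}{2N}\Big\}. \tag{5.6}$$

*In particular, $Z\to_d\mathbb Q$ under $Q_n$.*

**Proof.** 1. For $A>0$ put $h_j^A=h_j\mathbb I\{\max_{i\le j}|h_i|\le A\}$, and let $\mathbb Q^A$ be the corresponding law. These functions are bounded and almost everywhere continuous. The laws $\mathbb Q^A$ and $\mathbb Q$ agree until the indicator first vanishes, so $E_{\mathbb Q^A}(h_j^A)^2\le E_{\mathbb Q}h_j^2$.

Take $f_t$ from Lemma 6.3 with accuracy $\epsilon$. Let $p_t$ be the kernels of $P_n$, and put $d_t=f_t-p_tf_t$. At the first $2k_n$ dates of each segment set $q_t=p_t$. At the other dates of segment $j$ set

$$q_t=\big(1+n^{-1/2}h_j^A(Z)\,d_t\big)p_t.$$

For large $n$ these are probability kernels. Let $Q$ be the law they generate, and let $\Lambda_t$ be its density relative to $P_n$ up to date $t$. For fixed $A$ and $\epsilon$, $E_{P_n}\Lambda_t^2\le(1+C/n)^n$ is bounded. Expanding the logarithm and using Lemma 6.4, we obtain

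$$\Lambda_n\approx\Lambda_{h^A}(Z), \tag{5.7}$$

with $\approx$ as defined in that lemma. The omitted dates contribute $O(k_n/\sqrt n)$ to the logarithm.

2. We check the radius at each date. Let $t$ be a perturbed date in segment $j$. Uniformly in $t$ and in the history,

$$4nH_t^2=(1+o(1))(h_j^A)^2p_td_t^2\le(1+o(1))(h_j^A)^2q_tf_t^2 .$$

Moreover $\Lambda_t=(1+o(1))\Lambda_{t-2k_n}$ uniformly. The variable $\Lambda_{t-2k_n}(h_j^A)^2$ is determined by date $t-2k_n$ and has bounded second moment. For large $n$, the bounded variable $f_t$ depends only on the last $k_n$ dates up to $t$. Lemma 6.2 (i) with $s=t-2k_n$ therefore gives, uniformly in $t$,

$$4nE_Q[H_t^2]\le(1+\epsilon)E_Q[(h_j^A)^2]+o(1).$$

Apply Fatou's lemma to $\Lambda_n\{A^2-(h_j^A)^2\}\ge0$, using (5.7) and $E_{P_n}\Lambda_n=1$. This shows that

$$\limsup_{\epsilon\to0}\limsup_nE_Q[(h_j^A)^2]\le E_{\mathbb Q^A}(h_j^A)^2\le E_{\mathbb Q}h_j^2.$$

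Thus for each $A$ and all small $\epsilon$, Definition 3.1 (i) holds for all large $n$. In segments with $h_j\equiv0$ it holds trivially.

3. Let $A\to\infty$ and $\epsilon\to0$ with $n$, slowly enough that Definition 3.1 (i) holds and the error in (5.7) tends to zero in probability. For the finitely many remaining $n$ set $Q_n=P_n$. Since $Z$ is tight, (5.6) follows.

The limit in law of $\Lambda_h(Z)$ has mean one. Hence $Q_n$ is contiguous to $P_n$, and $Z\to_d\mathbb Q$ by Le Cam's third lemma. By Lemma 6.2 (i), $\max_sE_{P_n}[\beta_{P_n}(s,\delta n)]\to0$. Contiguity transfers this to $Q_n$, which proves Definition 3.1 (ii). ∎

**Lemma 5.5.** *Let $\mathbf P$ be regular and let $\mathbf Q$ satisfy Definition 3.1 (ii). Put $\kappa_{nj}=\{4N\sum_{(j)}E_{Q_n}[H_t^2]\}^{1/2}$, and suppose that $\limsup_nN^{-1}\sum_{j\ge2}\kappa_{nj}^2\le C_0\log N$. Define $y_{nj}$ by (5.1), using $\kappa_{nj}$ and the weights in (2.4). Then, for $N$ large,*

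$$\limsup_nE_{Q_n}\big[b\wedge n(\hat\tau_{N,w}-\tau(\theta_n))^2\big]\le\frac{N}{N-1}B^*\limsup_ny_{nN}^2+C\frac{\log^2N}{\sqrt N},$$

*where $C$ and the threshold for $N$ depend only on $b$, $\sigma$, $w$ and $C_0$.*

**Proof.** Expectations and norms are under $Q_n$, and $O(\cdot)$ bounds refer to upper limits as $n\to\infty$. For $j\ge2$ put

$$c=\frac{\log N}{\sigma},\qquad U_j=\frac{\sqrt L\,(T_j-\tau(\theta_n))}{\sigma},\qquad \bar U_j=[U_j]_{c/2}.$$

Let $\mathcal G_j$ be generated by the first $j$ segments, and let $\rho_j=E[\sum_{(j)}H_t^2\mid\mathcal G_{j-1}]$. Then $E\rho_j=\kappa_{nj}^2/(4N)$ and $\sum_{j\ge2}E\rho_j=O(\log N)$.

Let $P^j$ denote integration over segment $j$ with the kernels of $P_n$, started from the observed history. The observations used by $T_j$ begin at least $n/N^2$ dates after segment $j-1$ ends. Definition 3.1 (ii) and regularity therefore imply that, for bounded and almost everywhere continuous $\phi$,

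$$E\big|P^j\phi(U_j)-E\phi(\zeta)\big|\to0. \tag{5.8}$$

Below, Lemma 5.3 is applied conditionally on $\mathcal G_{j-1}$.

1. Let $K$ be the number of $j\ge2$ with $|U_j|>c/2$. By (5.3) for indicators and by (5.8),

$$EK\le2N\Pr\{|\zeta|>c/2\}+72\sum_{j\ge2}E\rho_j+o(1)=O(\log N).$$

So $K<(N-1)/2$ outside an event of probability $O(\log N/N)$. In that case the median $\tilde U$ of the $U_j$ lies in $[-c/2,c/2]$. Then $\tilde U+[U_j-\tilde U]_c$ equals $\bar U_j$ when $|U_j|\le c/2$, and differs from it by at most $2c$ otherwise. Since $\sum W_j=1$ and $W_j\le C/N$,

$$\Big|\sqrt{NL}\,\frac{\hat\tau_{N,w}-\tau(\theta_n)}{\sigma}-\sqrt N\sum_{j\ge2}W_j\bar U_j\Big|\le\frac{CcK}{\sqrt N}. \tag{5.9}$$

2. Put $\mu_j=E[\bar U_j\mid\mathcal G_{j-1}]$ and $\varepsilon_j=\bar U_j-\mu_j$. Define

$$\mu_j^\circ=[\mu_j]_{2\sqrt{\rho_j}},\qquad \varepsilon_j^\circ=\varepsilon_j/\max\{1,\|\varepsilon_j\|\}.$$

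The variable $[\zeta]_{c/2}$ has mean zero and variance at most one. Hence (5.3), (5.4) and (5.8) give

$$E|\mu_j-\mu_j^\circ|\le12cE\rho_j+o(1),\qquad \|\varepsilon_j-\varepsilon_j^\circ\|\le3c(E\rho_j)^{1/2}+o(1).$$

Let $e_j=\sqrt N\sum_{2\le i\le j}W_i(\mu_i^\circ+\varepsilon_i^\circ)$. The variables $\varepsilon_j-\varepsilon_j^\circ$ are orthogonal, so

$$E\Big|\sqrt N\sum_{j\ge2}W_j\bar U_j-e_N\Big|=O(\log^2N/\sqrt N). \tag{5.10}$$

3. Both $e_{j-1}$ and $\mu_j^\circ$ are $\mathcal G_{j-1}$-measurable, and $\sqrt N\|\mu_j^\circ\|\le\kappa_{nj}$. The variable $\varepsilon_j^\circ$ has conditional mean zero and norm at most one. Therefore

$$\|e_j\|^2\le(\|e_{j-1}\|+W_j\kappa_{nj})^2+NW_j^2,$$

and $\|e_N\|\le y_{nN}$. The function $x\mapsto b\wedge x^2$ is bounded and Lipschitz, and $n/(NL)\to N/(N-1)$. The claim now follows from (5.9) and (5.10). ∎

### 5.3. Proofs of the Main Results

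**Proof of Theorem 3.2 (i).** Fix $N\ge2$. Put $\kappa_1=0$ and $\kappa_j=(1-1/N)\inf_{J_j}\kappa$ for $j\ge2$. Define $I_j$ by (5.1), and let $\lambda_j=(1-\kappa_j\sqrt{I_{j-1}})_+$. Starting from $\hat\xi_0=0$, define linear functions of $z$ by

$$Y_j=z_j-\frac{(1-\lambda_j)\hat\xi_{j-1}}N,\qquad \hat\xi_j=\frac1{I_j}\sum_{i\le j}\lambda_iY_i .$$

They do not depend on $\xi$. For each $\xi$ take

$$h_j=(1-\lambda_j)(\hat\xi_{j-1}-\xi).$$

Under the corresponding law $\mathbb Q$, the $Y_j$ are independent $\mathcal N(\lambda_j\xi/N,1/N)$. Hence $\hat\xi_j\sim\mathcal N(\xi,1/I_j)$, and for $j\ge2$,

$$E_{\mathbb Q}h_j^2=(1-\lambda_j)^2/I_{j-1}\le\kappa_j^2 .$$

If $\kappa_j=0$, then $h_j\equiv0$. Lemma 5.4 therefore supplies $(Q_{n,\xi})\in\mathcal C(\mathbf P_\xi,r)$. Multiplying (3.2) by (5.6),

$$\log\frac{dQ_{n,\xi}}{dP_0}=\sum_j\Big\{(\xi+h_j)Z_j-\frac{(\xi+h_j)^2}{2N}\Big\}+o_{P_0}(1).$$

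Now $\xi+h_j=\lambda_j\xi+(1-\lambda_j)\hat\xi_{j-1}$, and $Q_{n,0}$ and $P_0$ are mutually contiguous. So, under $Q_{n,0}$,

$$\log\frac{dQ_{n,\xi}}{dQ_{n,0}}=\xi\sum_j\lambda_jY_j(Z)-\frac{\xi^2I_N}2+o_p(1),\qquad \sum_j\lambda_jY_j(Z)\to_d\mathcal N(0,I_N).$$

The Hájek–Le Cam theorem gives $\sup_\xi\mathcal R_b(\hat\tau,\mathbf P_\xi)\ge E[b\wedge B^*\zeta^2/I_N]$. Let $N\to\infty$ and apply Lemma 5.1.

**Proof of Theorem 3.2 (ii).** Put $\kappa_1=0$ and $\kappa_j=\sup_{J_j}\kappa$ for $j\ge2$. Then $\kappa_j^2\le CN/j$. For every $\mathbf Q\in\mathcal C(\mathbf P,r)$ and $j\ge2$, we have $\limsup_n\kappa_{nj}\le\kappa_j$. Lemma 5.5 thus applies with $C_0$ depending only on the profile. By monotonicity of the recursion, $\limsup_ny_{nN}\le y_N$. Lemma 5.1 gives $y_N^2\to R(w)$. The statement about $w^*$ is Lemma 5.2 (i). ∎

**Proof of Theorem 3.3.** Take $\kappa_j$ as in the proof of Theorem 3.2 (i), and define $y_j$ by (5.1) with $W_j=1/N$ for all $j$. Let $\xi=0$, and for $j\ge2$ put

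$$h_j=\kappa_j(z_1+\dots+z_{j-1})/y_{j-1}.$$

By induction $z_1+\dots+z_j\sim\mathcal N(0,y_j^2)$ under $\mathbb Q$, so $E_{\mathbb Q}h_j^2=\kappa_j^2$. Lemma 5.4 gives a contiguous perturbation under which $\Delta_n\to_d\mathcal N(0,y_N^2)$. By (3.1), $\mathcal R_b(T,\mathbf P_0)\ge E[b\wedge B^*y_N^2\zeta^2]$. Lemma 5.1 gives $y_N^2\to R(1)$. The remaining claims follow from Lemma 5.2 (ii) and Theorem 3.2 (ii). ∎

**Proof of Theorem 3.4.** For $0<a'<a$, the profile (3.3) with parameter $a'$ satisfies $\int_0^1\kappa^2=a'-\log(1+a')<4r^2$. Its perturbations therefore obey the total bound for all large $n$. Theorem 3.2 (i) and (5.2) give the lower bound with $1+a'$. Let $a'\uparrow a$.

For the upper bound, Lemma 5.5 applies because $N^{-1}\sum_j\kappa_{nj}^2\le4r^2$. With equal weights, $x_j=(1-1/N)y_{nj}$ satisfies $x_1=0$ and $x_j^2=(x_{j-1}+\kappa_{nj}/N)^2+1/N$. Put $\pi_j=1/a+j/N$. By the Cauchy–Schwarz inequality,

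$$\frac{x_j^2}{\pi_j}\le\frac{x_{j-1}^2}{\pi_{j-1}}+\frac{\kappa_{nj}^2}N+\frac1{N\pi_j}.$$

Summing gives $x_N^2\,a/(1+a)\le4r^2+\log(1+a)=a$. Hence $x_N^2\le1+a$. ∎

**Proof of Proposition 3.5.** Choose a bounded function $f$ with $Ef(X_t)=0$ and $E[\ell_tf(X_t)]=A$. Let $Q_n$ be the equal mixture of the two laws with densities $\prod_{t=1}^n(1\pm f(X_t)/\sqrt n)$. It is $n$-dependent and has bounded density. With $x=Ef^2/n$, the $\chi^2$ divergence of any block of length $M$ is at most

$$\tfrac12(1+x)^M+\tfrac12(1-x)^M-1=O(M^2/n^2)=o(M/n).$$

This also bounds the squared Hellinger distance. Le Cam's third lemma, applied to each component, gives the limit law. ∎

## 6. Auxiliary Lemmas

Assumptions 3.1 and 3.2 are in force throughout. Part (ii) of the first lemma is a discrete-time bound of the kind studied by Kabanov, Liptser, and Shiryaev (1986).

**Lemma 6.1.** *(i) For probability measures $p,q$ and bounded $F$,*
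$$|qF-pF|\le2H(p,q)(pF^2)^{1/2}+H(p,q)^2\sup|F|.$$

*(ii) Let $P$ and $\tilde P$ have kernels $p_t$ and $\tilde p_t$ and total variation distance $D$. Then $S=\sum_tH(p_t,\tilde p_t)^2$ satisfies $P\{S>\delta\}\le D(1+2/\delta)$ for every $\delta>0$.*

**Proof.** For (i), write $q-p=2\sqrt p(\sqrt q-\sqrt p)+(\sqrt q-\sqrt p)^2$ and apply the Cauchy–Schwarz inequality.

For (ii), the measure $\sqrt{P\tilde P}$ is generated by the kernels $\sqrt{p_t\tilde p_t}$. Their masses are $1-H(p_t,\tilde p_t)^2/2\le\exp\{-H(p_t,\tilde p_t)^2/2\}$. Integrating from the last date backwards gives $\int e^{S/2}\,d\sqrt{P\tilde P}\le1$. The measure $P\wedge\tilde P$ is smaller than $\sqrt{P\tilde P}$ and has mass $1-D$, so $\int S\,d(P\wedge\tilde P)\le2D$. Markov's inequality completes the proof. ∎

**Lemma 6.2.** *Let $P_n=P_{n,\xi}$.*

*(i) Consider the observations at dates $t\le s$, at dates $s+k_n<t\le s+2k_n$, and at dates $t>s+3k_n$, omitting dates beyond $n$. Uniformly in $s$, the joint law of these three vectors under $P_n$ is within $o(1)$ in total variation of a product law whose middle factor is the marginal of $P_0$. In particular $\max_sE_{P_n}[\beta_{P_n}(s,3k_n+1)]\to0$.*

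*(ii) $\mathbf P_\xi$ is regular.*

**Proof of (i).** It suffices to consider sequences with $s/n\to u$. Let $S_1$ and $S_3$ be the sums of $n^{-1/2}\ell_t$ over the first and third sets of dates. Under $P_0$ they converge to independent normal variables with variances $u$ and $1-u$, and $\Delta_n=S_1+S_3+o_p(1)$. Put $\phi_A(x)=\exp\{\xi[x]_A\}$. By (3.2) and uniform integrability,

$$\lim_{A\to\infty}\limsup_nE_{P_0}\Big|\frac{dP_n}{dP_0}-e^{-\xi^2/2}\phi_A(S_1)\phi_A(S_3)\Big|=0.$$

Under $P_0$ the joint law of the three vectors is within $2\beta(k_n)$ of the product of its marginals. For fixed $A$, multiplication by the bounded function $\phi_A(S_1)\phi_A(S_3)$ keeps this error $o(1)$. It preserves the product form and leaves the middle factor unchanged. Normalizing and letting $A\to\infty$ proves the first claim.

The second claim follows because $E_{P_n}[\beta_{P_n}(s,3k_n+1)]$ is the distance between the joint law of the outer two vectors and the product of their marginals.

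**Proof of (ii).** Apply (3.1) to the $L$ observations used by $T_j$. Le Cam's third lemma shows that $\sqrt L\,(T_j-\tau(\theta_0))$ is asymptotically normal under $P_n$, with variance $\sigma^2$ and mean $\sigma\xi\lim\sqrt{L/n}$. This mean is the limit of $\sqrt L\,(\tau(\theta_{n,\xi})-\tau(\theta_0))$. ∎

**Lemma 6.3.** *Let $p_t^0$ be the kernels of $P_0$. For each $\epsilon>0$ there are $k$ and a bounded function $f$ with the following property. Put $f_t=f(X_{t-k},\dots,X_t)$ for $t>k$, $f_t=0$ otherwise, and $d_t^0=f_t-p_t^0f_t$. Then, under $P_0$ and for every segment,*

$$|Ef^2-1|\le\epsilon,\qquad \limsup_t\|p_t^0f_t\|\le\epsilon,\qquad \limsup_n\Big\|n^{-1/2}\sum\nolimits_{(j)}d_t^0-Z_j\Big\|\le\epsilon.$$

**Proof.** Let $E_t$ be expectation given $X_1,\dots,X_t$, and unconditional expectation if $t\le0$. For an integer $q$ define the martingale differences $D_t=\sum_{i=0}^{q-1}(E_t-E_{t-1})\ell_{t+i}$. Over any interval of dates, $\sum(\ell_t-D_t)$ equals $\sum E_{t-q}\ell_t$ plus at most $q^2$ terms of bounded norm. For $s\le t$, Davydov's inequality gives

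$$\big|E[(E_{s-q}\ell_s)(E_{t-q}\ell_t)]\big|=\big|E[(E_{s-q}\ell_s)\ell_t]\big|\le C\beta(t-s+q)^{1-2/\eta}.$$

Given $\delta>0$, we can therefore choose $q$ such that $\limsup_nn^{-1/2}\|\sum(\ell_t-D_t)\|\le\delta$ for all intervals in $\{1,\dots,n\}$.

By stationarity and martingale convergence, $D_t$ shifted back to date zero converges in $L^2$ to a function $D^*$ of $(X_s:s\le0)$. Taking the full interval shows that $|\|D^*\|-1|\le\delta$. Choose a bounded function $f$ of finitely many of these coordinates with $\|f-D^*\|\le\delta$. Then $\limsup_t\|f_t-D_t\|\le\delta$.

Since $E_{t-1}D_t=0$, both $p_t^0f_t$ and the martingale difference $d_t^0-D_t$ have norm at most $\|f_t-D_t\|$. All three claims follow for small $\delta$. ∎

**Lemma 6.4.** *Let $p_t$ be the kernels of $P_n=P_{n,\xi}$, and put $d_t=f_t-p_tf_t$ with $f_t$ from Lemma 6.3. Write $U\approx V$ if $\lim_{\epsilon\to0}\limsup_nP_0\{|U-V|>\delta\}=0$ for every $\delta>0$. Then*

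$$n^{-1/2}\sum\nolimits_{(j)}d_t\approx Z_j-\frac\xi N,\qquad n^{-1}\sum\nolimits_{(j)}d_t^2\approx\frac1N .$$

**Proof.** By mutual contiguity, the relation $\approx$ is unchanged if $P_0$ is replaced by $P_n$. Lemma 6.3, the ergodic theorem for $f_t^2$, and the law of large numbers for bounded martingale differences give

$$n^{-1/2}\sum\nolimits_{(j)}d_t^0\approx Z_j,\qquad n^{-1}\sum\nolimits_{(j)}(d_t^0)^2\approx n^{-1}\sum\nolimits_{(j)}p_t^0(d_t^0)^2\approx\frac1N. \tag{6.1}$$

Let $\tilde P_n$ have kernels $\tilde p_t=(1+\xi d_t^0/\sqrt n)p_t^0$. By (6.1) and (3.2), $d\tilde P_n/dP_0\approx dP_n/dP_0$. The total variation distance between $P_n$ and $\tilde P_n$ is the singular mass of $P_n$ plus $E_{P_0}(dP_n/dP_0-d\tilde P_n/dP_0)_+$. By uniform integrability of $dP_n/dP_0$, it tends to zero as $n\to\infty$ and then $\epsilon\to0$. Lemma 6.1 (ii) gives $S=\sum_tH(p_t,\tilde p_t)^2\approx0$.

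For large $n$ we have $\tilde p_tf_t^2\le2p_t^0f_t^2$, and the right side has mean at most $2(1+\epsilon)$. Lemma 6.1 (i) therefore yields

$$n^{-1/2}\sum_t|p_tf_t-\tilde p_tf_t|\le2\sqrt S\Big(n^{-1}\sum_t\tilde p_tf_t^2\Big)^{1/2}+n^{-1/2}S\sup|f|\approx0. \tag{6.2}$$

Now

$$d_t^0-d_t=(p_tf_t-\tilde p_tf_t)+\xi n^{-1/2}p_t^0(d_t^0)^2.$$

The first claim follows from this identity, (6.1) and (6.2). The same three facts give $n^{-1}\sum_t(d_t^0-d_t)^2\le2\sup|f|\;n^{-1}\sum_t|d_t^0-d_t|\approx0$. Together with (6.1), this proves the second claim. ∎

Stationary locally asymptotically normal submodels for moment restrictions are also constructed in *Semiparametric Efficiency Bounds for Moment Restriction Models with Time Series Observations* (2026). We include a direct construction to keep the argument self-contained.

**Lemma 6.5.** *For each $\xi$ and all large $n$ there is a stationary β-mixing law $P_{n,\xi}$ that satisfies the moment restriction at $\theta_n=\theta_0+\xi\nu/\sqrt n$, such that (3.2) holds.*

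**Proof.** 1. Fix an integer $K\ge2$. Let $S=n^{-1/2}\sum_{t\le Kn}\ell_t$ and $\phi_A(x)=\exp\{\xi[x]_A\}$. Let $\Pi$ be the law on $\mathcal X^{Kn}$ whose density relative to $P_0$ is proportional to $\phi_A(S)$. By Assumption 3.1 (ii) and the ergodic theorem,

$$n^{-1/2}\sum_{t\le Kn}\{g(X_t,\theta_n)-g(X_t,\theta_0)\}\to K\xi G\nu\quad\text{in }L^1(P_0).$$

The long-run covariance of $g(X_t,\theta_0)$ with $\ell_t$ is $-G\nu$. The CLT and boundedness of second moments give

$$n^{-1/2}E_\Pi\sum_{t\le Kn}g(X_t,\theta_n)\to G\nu\left\{K\xi-\frac{E[\sqrt K\zeta\,\phi_A(\sqrt K\zeta)]}{E\phi_A(\sqrt K\zeta)}\right\}.$$

The right side tends to zero as $A\to\infty$.

Next consider any window of $n$ consecutive dates within the $Kn$ dates. Delete from $S$ up to $k_n$ terms on each side of the window. The function $\phi_A$ is bounded and Lipschitz. So β-mixing and the CLT show that the density of the window under $\Pi$ is within $o(1)$ of $\psi(\Delta_n)$ in $L^1(P_0)$, uniformly in its position, where

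$$\psi(x)=\frac{E\phi_A(x+\sqrt{K-1}\,\zeta)}{E\phi_A(\sqrt K\zeta)}.$$

As $A\to\infty$, $\psi(x)\to e^{\xi x-\xi^2/2}$ locally uniformly.

Choose $A$ large for each $K$, and let $K\to\infty$ slowly with $n$. Then $E_\Pi\sum_tg(X_t,\theta_n)=o(\sqrt n)$, and the average of the window densities is $e^{\xi\Delta_n-\xi^2/2}+o_{P_0}(1)$.

2. Since $g(X_t,\theta_0)$ has mean zero and $\Omega$ is nonsingular, zero is interior to the convex hull of finitely many values $g(x_i,\theta_0)$. For large $n$ the convex hull of the values $g(x_i,\theta_n)$ contains a fixed ball about zero.

Form a cycle as follows. Draw a string from $\Pi$, and append $\lceil\sqrt n\rceil$ or $\lceil\sqrt n\rceil+1$ further observations, with equal probability. Draw these independently from a law on $\{x_i\}$, chosen so that the expected sum of $g(\cdot,\theta_n)$ over the cycle is zero. This is possible because the required mean per appended observation is $o(1)$.

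Let $P_{n,\xi}$ be the stationary regenerative process with independent cycles of this kind. It satisfies the moment restriction exactly. Its cycle lengths are bounded and aperiodic, so it is geometrically β-mixing for each $n$. With probability tending to one, the dates $1,\dots,n$ fall inside one string drawn from $\Pi$, at a uniformly distributed position. This proves the first part of (3.2). The second follows from $\dot\tau'\nu=\sigma$. ∎
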